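# Ward's linkage chains in powers of two: asymptotics for growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, Ward's linkage applied to two Gaussian samples with unequal variances and close means first assembles the tighter sample. This cluster then absorbs the other sample piece by piece. We ask how large the pieces are. We prove that almost every observation arrives in a piece whose size is asymptotically a power of two, and we identify the power. Pieces of moderate size are exactly perfect binary trees. As a consequence there are infinitely many sharp signal vs noise boundaries between chaining and separation, and the piece size doubles at each of them. For samples of comparable size the size formula allows any growth rate $d^\alpha$, $\alpha<1$, in the dimension $d$.

*AMS subject classification:* 62H30

*Keywords:* Hierarchical clustering; Ward's linkage; Chaining; Clustering behavior

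## 1. Introduction

Data with thousands of variables per observation, such as gene expression profiles, are routinely summarized by a dendrogram, and its side branches are read as candidate subgroups. It is therefore useful to know which branches the algorithm creates by itself.

In high dimension a difference in variance is enough to distort the tree. Borysov, Hannig and Marron [1] considered two spherical Gaussian components. They showed that the tighter one is assembled first and, if the means are close, goes on to absorb the other. Under single and average linkage it absorbs one point at a time. For Ward's linkage they also found an intermediate behavior, in which at least one subcluster of the second component forms before being absorbed.

In this paper we ask how large the absorbed subclusters are. One might expect a spread of sizes that changes gradually with the signal. Instead the sizes are quantized. Almost all points arrive in groups of about $1,2,4,8,\dots$, and a deterministic formula says which size occurs at each stage.

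Section 2 fixes the notation and Section 3 explains the phenomenon in an example. Section 4 discusses the asymptotic setting and earlier work. The results are stated in Section 5 and specialized in Section 6. Section 7 concludes, and the Appendix contains the proofs.

## 2. Clustering

The data are $N=n+m$ independent vectors
$$X_1,\dots,X_n\sim N_d(\mu_1,\sigma_1^2I_d),\qquad Y_1,\dots,Y_m\sim N_d(\mu_2,\sigma_2^2I_d),$$
where $0<\sigma_1<\sigma_2$ are fixed. We call the two samples $\mathbf X$ and $\mathbf Y$. The algorithm does not see the labels. Clusters $A,B,P,Q$ have sizes $a,b,p,q$, and a bar denotes the centroid.

### 2.1. Ward's linkage

Ward's method [14] repeatedly merges the two clusters that minimize
$$H(A,B)=\frac{ab}{a+b}\|\bar A-\bar B\|^2 .$$
By the Lance–Williams formula [11], the successive minima increase. Ties have probability zero and are ignored.

Translate and rescale so that $\mu_2=0$ and $\sigma_2=1$, and regard $t(A,B)=(H(A,B)-d)/\sqrt d$ as the time of a merge. A cluster is *present* after its birth, up to and including its death. Initial clusters are born at $-\infty$. Put
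$$Z_A=\sqrt a\,\bar A,\qquad e_A=\frac{\|Z_A\|^2-d}{\sqrt d},\qquad g_{AB}=\frac{\langle Z_A,Z_B\rangle}{\sqrt d}.$$
We call $x_A(t)=e_A-t$ the *excess* of $A$, and write $\chi_A$ for its value at the death of $A$. Expanding $H$ shows that two clusters present at time $t$ satisfy
$$g_{AB}\le\tau_{AB}(t):=\frac{b\,x_A(t)+a\,x_B(t)}{2\sqrt{ab}},\tag{1}$$
with equality exactly when they merge at time $t$. At a merge,
$$x_{A\cup B}(t)=x_A(t)+x_B(t).\tag{2}$$

### 2.2. Spine and teeth

Suppose that $\mathbf X$ is assembled first. From then on we call the cluster containing $\mathbf X$ the *spine*, and all other clusters *free*. A free cluster that merges with the spine is a *tooth*. The teeth partition $\mathbf Y$.

Rank the points of $\mathbf Y$ in the order in which they join the spine, arbitrarily within a tooth. Let $b_k$ be the size of the tooth containing the point of rank $k$. A cluster is *perfect* if every merge inside it joins two clusters of equal size.

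## 3. Motivating example

Take $\mu_1=\mu_2$, $\sigma_2^2=2\sigma_1^2$ and $n=m$, and let $n$ and $d$ grow so that $n\sqrt{2\log n/d}\to3/2$. Corollary 1 below shows that the proportions of $\mathbf Y$ in teeth of sizes $4$, $8$ and $16$ converge to
$$\sqrt{4/3}-1\approx0.155,\qquad \sqrt{8/3}-\sqrt{4/3}\approx0.478,\qquad 2-\sqrt{8/3}\approx0.367 .$$
All other sizes together receive a vanishing share, although $\mathbf Y$ is pure noise.

Here is an informal explanation, which the proofs do not use. A free cluster of size $b$ has about $m/b$ peers, so its largest $g_{AB}$ is about
$$u_b=\sqrt{2\log(m/b)} .$$
The threshold (1) penalizes unequal sizes. The cluster therefore merges with a peer when its excess falls to $u_b$, and by (2) the union starts with twice that excess. So the sizes double, and during the life of a cluster $x_B/b$ falls from $2u_b/b$ to $u_b/b$.

A spine that holds $k$ points of $\mathbf Y$ captures a free cluster when $x_B/b$ falls to a deterministic level $1/\Gamma_k$. The captured size is thus the power of two between $u_b\Gamma_k$ and $2u_b\Gamma_k$.

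## 4. Asymptotics

When $d\to\infty$ with $N$ fixed, rescaled distances become deterministic [9]. Kimes et al. [10] study Ward's linkage in that setting. The closest work to ours is [1], which lets $n$ and $m$ grow and distinguishes three behaviors:

- **(A)** $\mathbf Y$ is a single tooth.
- **(B)** Every tooth is a single point.
- **(AB)** Single points are absorbed at first, and at least one larger tooth forms.

Egashira, Yata and Aoshima [6] extend this line of work to more than two populations. Recovery guarantees for Ward's method on well separated data are given in [8,15], and its preference for equal sizes is an old empirical observation [13]. We know of no earlier result on the sizes of the teeth between (A) and (B).

The proofs in [1] bound all Ward distances uniformly. Tooth sizes depend on which near ties are won, so we have to follow the algorithm through up to order $\log m$ generations of merges. The inner products cannot simply be replaced by independent variables, since in total variation that requires $d\gg m^3$ [3]. We resample the position of one cluster at a time instead.

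Several ingredients have precedents. Gao, Bien and Witten [7] translate whole clusters and describe a dendrogram by inequalities for the pairs that did not merge. Projecting onto the span of the remaining vectors, and resampling vectors under constraints, are used for random geometric graphs in [2,12]. Lemma 2 is an elementary relative of the results in [4] on inner products of vectors drawn from large sets.

## 5. Asymptotic boundaries in tooth size

Let
$$\gamma=\sigma_2^2-\sigma_1^2-\frac{n\|\mu_1-\mu_2\|^2}{d}.$$
The boundary of behavior (A) in [1] is $\gamma=0$. For $0\le k\le m$ define
$$\Gamma_k=\frac{\sigma_2^2\,(n+k)^2}{\gamma\,n\sqrt d},\qquad R_k=\Gamma_k\sqrt{2\log\frac{m}{1+\Gamma_k}}.\tag{3}$$
The sample sizes and means may depend on $d$. We assume that, for some fixed $\epsilon>0$,
$$m\to\infty,\qquad\gamma>0,\qquad\Gamma_m\le m^{1/2-\epsilon}.\tag{4}$$
This permits $\gamma\to0$. If $n\asymp m\to\infty$ and $\gamma$ is bounded away from zero, it says only that $N\le d^{\alpha}$ for some $\alpha<1$.

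**Theorem 1** (*Size of the teeth*)**.** *Assume (4). There is $c=c(\epsilon)>0$ such that, for every $\eta\in(0,1)$, the following holds with probability tending to one. The first $n-1$ merges assemble $\mathbf X$, and for all but $o(m)$ ranks $k$ there is an integer $j\ge0$ with*
$$\left|\frac{b_k}{2^j}-1\right|\le m^{-c},\qquad(1-\eta)R_k\le2^j\le\max\{1,(2+\eta)R_k\}.\tag{5}$$

Unless $R_k$ is close to a power of two, (5) determines $j$ and gives
$$b_k\sim2^{\max\{0,\lceil\log_2R_k\rceil\}} .$$
The relative error is polynomially small even when the teeth have nearly $\sqrt m$ points. For smaller teeth there is no error, and the whole shape is determined.

**Theorem 2** (*Shape of the teeth*)**.** *Assume (4) and $\Gamma_m\le m^{1/8-\epsilon}$. With probability tending to one, all but $o(m)$ points of $\mathbf Y$ lie in perfect teeth.*

This leads to a sequence of clustering behaviors, for $j=0,1,2,\dots$:

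- **(B$_j$)** $\mathbf X$ is assembled first, and the proportion of $\mathbf Y$ in perfect teeth of exactly $2^j$ points tends to one in probability.

Behavior (B$_0$) is (B) up to a vanishing fraction of the points.

**Corollary 1.** *Suppose that $m\to\infty$, $\gamma>0$ and*
$$\frac{\sigma_2^2\,n}{\gamma}\sqrt{\frac{2\log m}{d}}\to r\in(0,\infty).$$

(a) *Let $m/n\to0$. Then* (B$_0$) *occurs if $r<1$, and* (B$_j$) *occurs if $2^{j-1}<r<2^j$, $j\ge1$.*

(b) *Let $m/n\to\omega\in(0,\infty)$. Then the proportion of $\mathbf Y$ in perfect teeth of size at most $2^j$ converges in probability to*
$$\min\Big\{1,\ \omega^{-1}\big(\sqrt{2^j/r}-1\big)_+\Big\}.$$

In case (a), the boundary between (B$_j$) and (B$_{j+1}$) is
$$\frac{n\|\mu_1-\mu_2\|^2}{d}=\sigma_2^2-\sigma_1^2-2^{-j}\sigma_2^2\,n\sqrt{\frac{2\log m}{d}} .\tag{6}$$
These boundaries accumulate geometrically at the boundary of (A). Each halving of the distance to that boundary doubles the teeth.

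## 6. Examples

Let the means be equal, with $n\sim d^\alpha$ and $m\sim d^\beta$ for $\alpha,\beta\in(0,1)$. Then $\Gamma_m\asymp d^{\max(\alpha,2\beta-\alpha)-1/2}$. The exponent is positive exactly when $\max(2\alpha,4\beta-2\alpha)>1$, which is the region assigned to (AB) in [1]. Theorem 1 applies whenever $\max(2\alpha,4\beta-2\alpha)<1+\beta$, and this includes the whole diagonal $\alpha=\beta$.

For $n=m$ and $1/2<\alpha<1$, formula (3) becomes
$$R_k\sim\frac{\sigma_2^2}{\sigma_2^2-\sigma_1^2}\Big(1+\frac kn\Big)^2d^{\alpha-1/2}\sqrt{\log d}.$$
Thus $R_k$ grows by a factor of four along the spine. Because of the rounding to powers of two, the empirical distribution of $b_k/(d^{\alpha-1/2}\sqrt{\log d})$ has no limit. Single and average linkage give teeth of size one on the same data [1, Theorem 1].

A rough finite sample comparison is available from Table B.2 of [1]. With $n=10$, $m=20$, $\sigma_2^2=10$ and $\gamma=4.1$, the reported frequencies of (B) at $d=10^4,10^5,10^6$ are $0$, $0.702$ and $1$. The corresponding values of $R_m$ are about $4.2$, $1.5$ and $0.5$.

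## 7. Conclusions

Under (4), Ward's dendrogram is a comb whose teeth have dyadic sizes. These sizes are set by the sample sizes, the dimension, the variances and the distance between the means. A long run of side branches of nearly equal size is therefore not, by itself, evidence of subgroups.

The theorems leave out $o(m)$ points, so they do not describe the very first or very last teeth. We also do not know whether the size formula extends to teeth larger than $\sqrt m$, or whether the exponent $1/8$ in Theorem 2 is the best possible.

## Appendix A. Proofs

Throughout we assume (4), with $\epsilon<1/8$, $\mu_2=0$ and $\sigma_2=1$. "Whp" means with probability tending to one. Terms $o(1)$, including those in $m^{o(1)}$, are uniform over clusters, times and thresholds. Since $\gamma n\le N$, (4) gives
$$\gamma n\sqrt d\ge N^{3/2}m^\epsilon,\qquad d\ge Nm^{2\epsilon}.\tag{A.1}$$
Set
$$s=\sqrt{2\log m},\quad b_*=m^{1/2-\epsilon/2},\quad w_*=m^{-1/2-\epsilon/4},\quad x_*=\sqrt{2\log(1/w_*)}\in(s/\sqrt2,s).$$

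### A.1. Preliminaries

We use three standard facts. For the first two see [5].

- **(F1)** If $V$ is standard Gaussian and $\phi$ is $L$-Lipschitz, then $\mathbb P(|\phi(V)-\mathbb E\phi(V)|>Lv)\le2e^{-v^2/2}$.
- **(F2)** The singular values of an $a\times D$ standard Gaussian matrix, $a\le D$, are within $\sqrt a+v$ of $\sqrt D$, except with probability at most $2e^{-v^2/2}$.
- **(F3)** If $\vartheta$ is uniform on the unit sphere of $\mathbb R^D$, then $\mathbb Ee^{\langle\vartheta,y\rangle}\le e^{\|y\|^2/(2D)}$. The density of $\sqrt D\vartheta_1$ is $c_D(1-v^2/D)_+^{(D-3)/2}$, where $c_D\to(2\pi)^{-1/2}$.

Let $W_{ij}=(\langle Y_i,Y_j\rangle-d\,1_{i=j})/\sqrt d$. A variance calculation gives $n\|\bar X\|^2=(1-\gamma)d+O_P(\sqrt d)$. By (F2) and Gaussian and chi-square tail bounds, the event
$$\Omega_0=\Big\{\|W\|_{\rm op}\le5\sqrt m,\ \max_{i,j}|W_{ij}|\le2s,\ \max_i|\langle\bar X,Y_i\rangle|\le2s\sqrt d\Big\}$$
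holds whp.

Each $H(A,B)$ is the squared norm of a linear combination of the data whose coefficients have sum zero and sum of squares one. Since $N=o(d)$, (F2) shows that whp $H(A,B)\le(\sigma_1^2+o(1))d$ for all disjoint $A,B\subset\mathbf X$. If $B=\{Y_j\}$, the squared coefficient of $Y_j$ is at least $1/2$. Projecting onto a hyperplane orthogonal to $\mu_1$ and using (F2) gives $H(A,B)\ge((1+\sigma_1^2)/2-o(1))d$ for all such pairs. So whp the first $n-1$ merges assemble $\mathbf X$.

From now on we study, without any conditioning, the run started from $\mathbf X,\{Y_1\},\dots,\{Y_m\}$. It depends on $\mathbf X$ only through $\bar X$.

Split the initial clusters into groups and run the algorithm on each group alone. Call two groups *compatible before $t$* if $g_{PQ}<\tau_{PQ}(t')$, or equivalently $t(P,Q)>t'$, whenever $P$ and $Q$ are present in their respective runs at a time $t'<t$.

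**Lemma 1.** *The full run has no merge between different groups before $t$ if and only if the groups are pairwise compatible before $t$. In that case it is, before $t$, the superposition of the separate runs.*

**Proof.** Merge times increase in every run. Until its first merge between groups, the full run therefore performs the merges of the separate runs in order of time. By (1), the inequalities defining compatibility hold strictly before that merge, and one of them is an equality when it occurs. □

**Lemma 2.** *Let $\xi,\xi'$ be independent vectors in $\mathbb R^k$ whose densities with respect to the standard Gaussian law are at most $e^\Lambda$, where $\Lambda\ge1$. For every $\ell\ge1$,*
$$\|\langle\xi,\xi'\rangle\|_{L^\ell}\le C_\ell(\sqrt k+\Lambda).$$

**Proof.** For $L$-Lipschitz $\phi$, (F1) gives $\mathbb P(|\phi(\xi)-\mathbb E\phi(V)|>Lv)\le2e^{\Lambda-v^2/2}$. Hence
$$\|\phi(\xi)\|_{L^\ell}\le|\mathbb E\phi(V)|+C_\ell L\sqrt\Lambda,\tag{A.2}$$
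and likewise for $\xi'$. Applied to linear functions, (A.2) shows that the seminorm $\phi(y)=\|\langle y,\xi'\rangle\|_{L^\ell}$ is $C_\ell\sqrt\Lambda$-Lipschitz. Applied to the Euclidean norm, it gives
$$\mathbb E\phi(V)\le\|\langle V,\xi'\rangle\|_{L^\ell}\le C_\ell(\sqrt k+\sqrt\Lambda).$$
Now apply (A.2) to this seminorm. □

### A.2. Upper and lower merge rates

The *nodes* of a set $A\subset\mathbf Y$ are the clusters of the run on $A$ alone, and the *proper* nodes are those other than $A$. If $A$ is a free cluster, they form its subtree in the full run. Put $\hat x=\min\{x_+,s\}$ and $\psi(x)=e^{-\hat x^2/2}$. Call $A$ *regular* if

1. $a\le b_*$;
2. $|e_P|\le2s$ for each leaf $P$, and $g_{PQ}\le2s$ for each pair of sibling nodes;
3. $\sum_P\psi(\chi_P)\le w_*$, where the sum is over the proper nodes.

Nodes of a regular set are regular, and its proper nodes have $\chi_P\ge x_*$. Equality in (1) then shows that siblings have size ratio (larger to smaller) at most $32$, and that $\chi_P=O(s)$. So a child has at most $32/33$ of the size of its parent.

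It follows that a point lies in $O(\log m)$ regular free clusters, and in $O(1)$ of those with sizes in an interval of bounded ratio. By (2), $e_{P\cup Q}=e_P+\chi_Q$, so $-2s\le e_A\le s^4$ for regular $A$ and large $m$.

A free cluster is *active* at time $t$ if it is present, regular, and has excess at least $x_*$. On $\Omega_0$, two points of $\mathbf Y$ cannot merge before time $-4s$. All merges of two active clusters therefore occur in $[-4s,s^4]$.

A *marking* is a measurable rule that marks some pairs of active clusters at each time $t\in[-4s,s^4]$. It may use only the history before $t$, meaning the clusters born so far, their birth times and their values $e_A$. Let $\mathcal N$ count the pairs that merge while marked, and let $\mathcal I$ be the time integral of the number of marked pairs.

**Lemma 3.** (a) *Let $v\in[0,2s]$. If the rule marks only pairs with $\tau_{AB}(t)\ge v$ and size ratio at most $L$, then*
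$$\mathbb E\mathcal N\le m^{o(1)}\sqrt L\,e^{-v^2/2}\,\mathbb E\mathcal I+m^{-5}.$$

(b) *Let $x\in[x_*,s]$. If the rule marks only pairs with size ratio at most $1+1/s$, both excesses in $[x,x+3]$, and $\chi_P\ge x$ for all their proper nodes, then*
$$\mathbb E\mathcal N\ge m^{-o(1)}e^{-x^2/2}\,\mathbb E\mathcal I-m^{-5}.$$

**Proof.** *Step 1: exact formulas.* Fix $t$ and disjoint sets $A,B\subset\mathbf Y$ of at most $b_*$ points each, specified by their indices. There are at most $(m+1)^{2b_*}=e^{o(\sqrt m)}$ such pairs. Let $\mathcal R$ consist of $\bar X$ and the other points of $\mathbf Y$, and write $\tau=\tau_{AB}(t)$. Define two events.

- $\mathcal M$: each of $A,B$ is regular, is formed before $t$ in its own run, has excess at least $x_*$ at $t$, and is compatible with $\mathcal R$ before $t$.
- $\mathcal Q$: for all nodes $P$ of $A$ and $Q$ of $B$ with $(P,Q)\ne(A,B)$, we have $g_{PQ}<\tau_{PQ}$ throughout their common lifetime.

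By Lemma 1, $A$ and $B$ are both active at $t$ exactly on $\mathcal M\cap\mathcal Q\cap\{g_{AB}\le\tau\}$. Let $F$ be the indicator that $\mathcal M$ holds and that the rule, applied to the superposition of the three separate runs, marks $A,B$ at $t$.

Let $\Pi$ be the orthogonal projection onto the span of $\mathcal R$. Its kernel has dimension $D\ge d-m$. Apply to all points of $A$ an independent Haar orthogonal map $U$ of this kernel, extended by the identity. This preserves the law of the data and changes only the inner products between $A$ and $B$. In particular it fixes $\mathcal M$ and $F$.

Write $\mathbb P_U$ for probability over $U$, and $f$ for the resulting density of $g_{AB}$. The variable $t(A,B)$ is affine in $g_{AB}$, and its density at $t$ is $\frac{a+b}{2\sqrt{ab}}f(\tau)$. Therefore
$$\begin{aligned}
\mathbb E\mathcal N&=\sum_{\{A,B\}}\int\mathbb E\Big[F\,\frac{a+b}{2\sqrt{ab}}\,f(\tau)\,\mathbb P_U(\mathcal Q\mid g_{AB}=\tau)\Big]dt,\\
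\mathbb E\mathcal I&=\sum_{\{A,B\}}\int\mathbb E\big[F\,\mathbb P_U(\mathcal Q,\ g_{AB}\le\tau)\big]dt .
\end{aligned}\tag{A.3}$$

*Step 2: Gaussian estimates.* Consider two further events, both unchanged by $U$.

- $\Omega_1$: the two matrices with rows $(I-\Pi)Y_i$, for the points of $A$ and of $B$ respectively, have all singular values within $2\sqrt m$ of $\sqrt D$.
- $\Omega_2$: $|\langle\Pi Z_P,\Pi Z_Q\rangle|\le\sqrt d$ for all nodes $P$ of $A$ and $Q$ of $B$.

Let $z_P$ be the unit vector along $(I-\Pi)Z_P$. On $\Omega_1\cap\Omega_2$, after the rotation,
$$g_{PQ}=\beta_{PQ}+(1+o(1))\sqrt D\,\langle Uz_P,z_Q\rangle,\qquad|\beta_{PQ}|\le1,\tag{A.4}$$
with coefficients that do not depend on $U$. By (F3), for $0\le v\le2s$,
$$\mathbb P_U(g_{PQ}\ge v)\le m^{o(1)}e^{-v^2/2},\qquad f(v)=m^{o(1)}e^{-v^2/2},\tag{A.5}$$
and $f$ is nonincreasing on $[1,\infty)$.

Put $\theta_{PQ}=(\hat\chi_P\hat\chi_Q)^{1/2}$, using $x_A(t)$ and $x_B(t)$ in place of $\chi_A$ and $\chi_B$. On $\mathcal M$, the arithmetic–geometric mean inequality gives $\tau_{PQ}\ge\theta_{PQ}$ at all common times up to $t$. Since $y^2+y'^2-yy'\le s^2$ on $[0,s]^2$, regularity gives
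$$\sum_{P,Q}e^{-\theta_{PQ}^2/2}\le m(2w_*)^2=4m^{-\epsilon/2}.\tag{A.6}$$
By (A.5) and a union bound,
$$\mathbb P_U(\mathcal Q,\ g_{AB}\le\tau)\ge\tfrac12\quad\text{on }\mathcal M\cap\Omega_1\cap\Omega_2.\tag{A.7}$$
At most $m$ clusters are active at time $t$, so (A.7) implies
$$\sum_{\{A,B\}}\mathbb P(\mathcal M\cap\Omega_1\cap\Omega_2)\le m^2.\tag{A.8}$$

*Step 3: the exceptional events.* By (F2), $\mathbb P(\Omega_1^c)\le4e^{-m/2}$. The event $\Omega_1$ does not depend on $t$, and a pair merges at most once. Hence $\Omega_1^c$ contributes at most $e^{-m/3}$ to either line of (A.3).

Given $\mathcal R$, the event $\mathcal M$ is the intersection of an event for $A$ and an independent event for $B$. Suppose that $\mathbb P(\mathcal M\mid\mathcal R)\ge e^{-\sqrt m}$. Number the nodes of each tree by a fixed rule, and let $P$ and $Q$ be the nodes with two given numbers.

Given $\mathcal R$ and $\mathcal M$, the vectors $\Pi Z_P$ and $\Pi Z_Q$ are independent. Summing over the subsets that $P$ or $Q$ could be, we see that their densities are at most $2^{b_*}e^{\sqrt m}$ relative to the standard Gaussian law on the range of $\Pi$. Lemma 2, Markov's inequality and (A.1) give
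$$\mathbb P(\Omega_2^c\mid\mathcal R,\mathcal M)\le4b_*^2\big(C_\ell\sqrt{m/d}\big)^\ell\le m^{-10}$$
for a large fixed $\ell$.

In all cases, then, $\mathbb P(\mathcal M\setminus\Omega_2)\le m^{-10}\mathbb P(\mathcal M)+e^{-\sqrt m}$. Summing and using (A.8) gives first $\sum\mathbb P(\mathcal M)\le2m^2$, and then $\sum\mathbb P(\mathcal M\setminus\Omega_2)\le3m^{-8}$.

On $\Omega_1$ we have $f\le1$. Restricting the expectations in (A.3) to $\Omega_1\cap\Omega_2$ therefore changes each line by at most $m^{-6}$. Part (a) follows from (A.5) and (A.7).

*Step 4: the lower bound.* In part (b) we have $x\le\tau\le x+4$. By (A.5) it suffices to show that $\mathbb P_U(\mathcal Q\mid g_{AB}=\tau)\ge1/2$ on $\{F=1\}\cap\Omega_1\cap\Omega_2$.

Write $z_P=\lambda z_A+z'$ with $z'\perp z_A$. Conditioning on $g_{AB}$ fixes $\langle Uz_A,z_B\rangle$. The component of $Uz_A$ orthogonal to $z_B$ is then uniform on a sphere of radius at most one. Given $Uz_A$, the vector $Uz'$ is uniform on the sphere of radius $\sqrt{1-\lambda^2}$ orthogonal to it. Two applications of (F3) show that
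$$\zeta=\langle Uz_P,z_Q\rangle-\langle z_P,z_A\rangle\langle z_Q,z_B\rangle\langle Uz_A,z_B\rangle$$
has conditional moment generating function at most $e^{y^2/(2(D-1))}$ at $y$.

On $\Omega_1$ we have $\langle z_P,z_A\rangle=\sqrt{p/a}+o(1)$, and similarly for $Q$. Put $\varrho=\sqrt{pq/(ab)}$. Then (A.4) becomes
$$g_{PQ}=\varrho x+o(s)+(1+o(1))\sqrt D\,\zeta .$$

If $\varrho\le\epsilon/8$, the conditional probability that $g_{PQ}\ge\theta_{PQ}$ is at most $m^{\epsilon/4+o(1)}e^{-\theta_{PQ}^2/2}$. These terms sum to $o(1)$ by (A.6).

Only $O(1)$ pairs have $\varrho>\epsilon/8$. Those other than $(A,B)$ have $\varrho\le\sqrt{32/33}$ and $\theta_{PQ}\ge x$, so each contributes $o(1)$. This proves (b). □

A *class* $\mathcal C$ is a set of pairs (size, excess). Let $K(\mathcal C)$ be the largest number of clusters that are active and in $\mathcal C$ at one time.

**Lemma 4.** *Fix a deterministic family of $m^{o(1)}$ classes. Whp the following hold.*

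(a) *For every $x\ge x_*$, at most $m^{o(1)}e^{x^2/2}$ regular free clusters have $\chi_A\le x$.*

(b) *Every merge of two active clusters has $g_{AB}\le2s$.*

(c) *For all $\mathcal C,\mathcal C'$ in the family and $v\in[0,2s]$, the number of merges between active clusters in $\mathcal C$ and $\mathcal C'$ with size ratio at most $32$ and $g_{AB}\ge v$ is at most*
$$m^{o(1)}K(\mathcal C)K(\mathcal C')e^{-v^2/2}.$$

**Proof.** (a) The claim is trivial for $x\ge s$, so fix $x\in[x_*,s]$. It suffices to count the minimal such clusters, since each has $O(\log m)$ regular ancestors. Bin the regular clusters by $l=\lfloor e_A\rfloor$ and by size, using size intervals of ratio $1+1/s$. There are $m^{o(1)}$ bins.

Fix a bin and put $J=[l-x-2,\,l-x-1]$. For $t\in J$, let $K_t$ count the present regular free clusters in the bin whose proper nodes all have $\chi_P>x$. Their excesses lie in $[x+1,x+3]$. By (2), any such cluster that is not a singleton was born with excess above $2x>x+3$. Hence $K_t$ is nonincreasing on $J$, and its final value counts every minimal cluster in the bin.

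Mark all pairs counted by $K_t$ during a subinterval $[t',t'']$ of $J$. Lemma 3(b) and Jensen's inequality give
$$\mathbb EK_{t'}\ge\pi_x(t''-t')\big((\mathbb EK_{t''})^2-\mathbb EK_{t''}\big)-1,\qquad\pi_x=m^{-o(1)}e^{-x^2/2}\le1 .$$
Divide $J$ into $L=\lceil s\rceil$ equal subintervals and put $z(t)=\pi_x\mathbb EK_t/(4L)$. On each subinterval, $z(t'')\ge2$ implies $z(t')\ge z(t'')^2$. Since $z\le m<2^{2^L}$, we must have $z<2$ at the end of $J$.

This proves the bound in expectation. Apply Markov's inequality on a grid of values of $x$ with unit spacing. Rounding to the grid costs a factor $e^{O(s)}=m^{o(1)}$.

(b) Apply Lemma 3(a) with $v=2s$, $L=m$ and $\mathcal I\le m^{2+o(1)}$.

(c) Fix an integer $v$ and powers of two $K,K'\le2m$. Mark the pairs with the stated classes and size ratio that have $\tau_{AB}(t)\ge v$, but only while the two classes have at most $K$ and $K'$ active members. Then $\mathcal I\le2s^4KK'$. Lemma 3(a), Markov's inequality and a union bound over the $m^{o(1)}$ choices give the claim. □

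### A.3. Typical free clusters

Let $\delta(b)=\min_{j\ge0}|b-2^j|$.

**Lemma 5.** *There is $c=c(\epsilon)>0$ such that, for each $\eta\in(0,1)$, whp all but $o(m)$ points of $\mathbf Y$ have the following property. Every free cluster $B$ that contains the point and has $b\le b_*$ is regular, and*

(i) *$\chi_B\ge(1-\eta)u_b$, and also $\chi_B\le(2+\eta)u_b$ if $b\ge2$;*

(ii) *$\delta(b)\le m^{-c}b$;*

(iii) *$B$ is perfect if $b\le m^{1/8-\epsilon/2}$.*

**Proof.** Work on $\Omega_0$ and on the event of Lemma 4 for the classes used below.

*Regularity.* Grouping the values $\chi_P$ in unit intervals and using Lemma 4(a), we obtain
$$\sum_{P\text{ regular and free}}\min\{\psi(\chi_P),w_*\}\le m^{o(1)}.$$
A minimal irregular free cluster of size at most $b_*$ must violate condition 3. Otherwise its children would be active when they merge, and Lemma 4(b) would give condition 2. Its proper nodes therefore contribute at least $w_*$ to the sum.

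These minimal clusters are disjoint, so there are at most $m^{o(1)}/w_*$ of them. Every irregular free cluster of size at most $b_*$ contains one. Together such clusters cover at most $m^{o(1)}b_*/w_*=m^{1-\epsilon/4+o(1)}$ points.

*Balance.* Call a merge *regular* if it forms a regular free cluster. For $j\ge0$ with $2^j\le b_*$, consider the size intervals
$$I_j=[2^j/33,\,2^{j+1}],\qquad I_j'=[1.35\cdot2^j,\,1.65\cdot2^j].$$
For each such interval $I$, let $K_I$ count the regular free clusters with size in $I$.

Fix $\lambda\in(0,1)$, and put $\nu=(2+\lambda)^2/(4+4\lambda)>1$ and $\kappa=2/(1+\nu)<1$. Define $x$ by $e^{x^2/2}=\max\{K_I^\kappa,1/w_*\}$. In a merge with size ratio at least $1+\lambda$, either a child has $\chi\le x$, or $g\ge\sqrt\nu\,x$ by (1). By Lemma 4(a) and (c), the number of such regular merges with both sizes in $I$ is at most
$$m^{o(1)}\big(K_I^\kappa+1/w_*\big).\tag{A.9}$$

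A regular cluster with size in $[2^j,2^{j+1})$ has the sizes of both children in $I_j$. Also $K_{I_j}=O(m/2^j)$ and $m/2^j\ge\sqrt m$. Multiply (A.9) by $2^{j+1}$ and sum over $j$. The sizes of the regular clusters formed with ratio at least $1+\lambda$ then add up to at most $m^{1-c(\lambda,\epsilon)}$, where $c(\lambda,\epsilon)>0$.

*Proof of (i).* Consider the regular clusters with size in $[2^j,2^{j+1})$. By Lemma 4(a), at most $m^{o(1)}\{(m/2^j)^{(1-\eta)^2}+1/w_*\}$ of them have $\chi_B<(1-\eta)u_b$. By Lemma 4(c), at most $m^{o(1)}(m/2^j)^{2-(1+\lambda)^2}$ are formed with $g>(1+\lambda)u_b$. Over all $j$, both families cover $o(m)$ points.

If $B=P\cup Q$ is formed with ratio below $1+\lambda$ and $g_{PQ}\le(1+\lambda)u_b$, then (1) and (2) give
$$\chi_B\le\chi_P+\chi_Q\le2(1+\lambda)^{3/2}u_b.$$
Choosing $\lambda$ small proves (i).

*Proof of (ii).* Define the *gain* of a merge of sizes $p,q$ as $(\delta(p+q)-\delta(p)-\delta(q))_+$. For any cluster, $\delta(b)$ is at most the sum of the gains inside it. A gain is at most $|p-q|$, because $\delta$ is $1$-Lipschitz and $\delta(2p)\le2\delta(p)$. It is zero if $p$ and $q$ share a nearest power of two.

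A merge with positive gain therefore has ratio at least $1.1$, or has both sizes in some $I_i'$. Let $\Delta_j$ be the total gain of the regular merges that have ratio at least $1.1$ or have both sizes in some $I_i'$ with $i<j$. The balance estimate gives $\Delta_0\le m^{1-c_0}$, where $c_0=c_0(\epsilon)>0$.

A regular cluster with size in $I_j'$ has $\delta(b)\ge0.35\cdot2^j$, and all gains inside it are counted in $\Delta_j$. Each merge lies inside $O(1)$ such clusters. So $K=K_{I_j'}$ satisfies $2^jK\le C\Delta_j$ with an absolute constant $C$.

Split the merges within $I_j'$ at ratio $1+\lambda$. Using (A.9) and Young's inequality $m^{o(1)}K^\kappa\le\lambda K+m^{o(1)}$, we get
$$\Delta_{j+1}-\Delta_j\le2^{j+1}\lambda K+2^jm^{o(1)}(K^\kappa+1/w_*)\le3C\lambda\Delta_j+m^{1-\epsilon/4+o(1)} .$$
There are at most $\log_2m$ steps. If $\lambda$ is small enough in terms of $\epsilon$, the total gain is at most $m^{1-3c}$ for some $c=c(\epsilon)>0$.

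The sum of $\delta(b)$ over all regular free clusters is then at most $m^{1-2c}$. Those violating (ii) have total size at most $m^{1-c}$.

*Proof of (iii).* An imperfect cluster contains a lowest merge of unequal sizes. Its two children are perfect, so their size ratio is at least two.

Use the classes $\mathcal C_y$ of clusters with $\lfloor\hat x_A(t)\rfloor=y$. By Lemma 4(a), $K(\mathcal C_y)\le m^{o(1)}e^{y^2/2}$. Suppose a regular merge has ratio $L\ge2$, with the smaller child in $\mathcal C_y$ and the larger in $\mathcal C_{y'}$. Both are active, so $y'\le2y$, and
$$g\ge\frac{Ly+y'}{2\sqrt L}\ge\frac{2y+y'}{\sqrt8}.$$
The function $y^2+y'^2-(2y+y')^2/8$ is convex, and its maximum over the corners of $[0,s]^2$ is $7s^2/8$. By Lemma 4(c) there are at most $m^{7/8+o(1)}$ such merges. The imperfect regular clusters of size at most $m^{1/8-\epsilon/2}$ therefore cover $o(m)$ points. □

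### A.4. The spine and large clusters

**Lemma 6.** *Whp all but $o(m)$ points of $\mathbf Y$ have the following property. Let $B$ be any free cluster containing the point, and let the spine hold $k$ points of $\mathbf Y$ just before $B$ dies. Then*
$$\chi_B\ge(1-o(1))\frac{b}{\sqrt{\Gamma_k\Gamma_{k+b}}},$$
*and the ratio of the two sides tends to one if $B$ is a tooth.*

**Proof.** Let $M=\mathbf X\cup S$ be the spine, and put $h_i=n\langle\bar X,Y_i\rangle/\sqrt d$. At the death of $B$ we have $x_M=e_M-e_B+\chi_B$. Inequality (1) for $M$ and $B$ rearranges to
$$\chi_B\frac{(n+k)(n+k+b)}{b}\ge(n+k)(e_B-e_M)+\frac{2(n+k)}b\sum_{i\in B}\Big(h_i+\sum_{j\in S}W_{ij}\Big),\tag{A.10}$$
with equality for a tooth.

We have $\mathbb Eh_i^2\le n$, so $\sum_i|h_i|=O_P(m\sqrt n)$. Uniformly in $S$,
$$(n+k)e_M=\frac{n(n\|\bar X\|^2-d)}{\sqrt d}+2\sum_{i\in S}h_i+\sum_{i,j\in S}W_{ij}=-\gamma n\sqrt d+O_P(N^{3/2}).$$
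Also $|e_B|\le\|W\|_{\rm op}$. By (A.1), the first term on the right of (A.10) is whp $(1+o(1))\gamma n\sqrt d$.

For the second term we use the Rademacher–Menshov decomposition. The sets $S$ are initial segments of the rank order, so each is a disjoint union of at most $\ell=1+\log_2m$ dyadic blocks $I$ of ranks. Deterministically,
$$\sum_i\max_S\Big(\sum_{j\in S}W_{ij}\Big)^2\le\ell\sum_I\|W1_I\|^2\le\ell^2m\|W\|_{\rm op}^2 .$$
Hence $\zeta_i=|h_i|+\max_S|\sum_{j\in S}W_{ij}|$ satisfies $\sum_i\zeta_i=O_P(m\sqrt N\log m)$.

Consider the free clusters on which the average of $\zeta_i$ exceeds $\sqrt Nm^{\epsilon/2}$. The maximal ones are disjoint, so they cover $O_P(m^{1-\epsilon/2}\log m)$ points. For every other free cluster, the second term in (A.10) is $o(\gamma n\sqrt d)$ by (A.1). The definition of $\Gamma_k$ completes the proof. □

It remains to exclude that a few large free clusters absorb many typical ones.

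**Lemma 7.** *Whp every merge of a regular free cluster $B$ with a free cluster $G$ of size at least $b_*/2$ satisfies*
$$\langle\bar B,\bar G\rangle/\sqrt d\le8s/\sqrt{bb_*}.$$

**Proof.** Fix the index set of $B$, with $b\le b_*$. Condition on the other data and on the deviations $Y_i-\bar B$, $i\in B$. Then $Z=Z_B$ is standard Gaussian, and the merges and merge times of the run on $B$ are fixed.

By Lemma 1, any partner $G$ is a free cluster of the run on the other data. Cut each such cluster of size at least $b_*/2$, by a fixed rule, into pieces with sizes in $[b_*/4,b_*]$. There are at most $m^2$ pieces. Fix a piece $P$ and put $\mathbf w=Z_P/\sqrt d$.

Let $\mathcal S$ be the set of values of $Z$ for which $B$ is a cluster of the full run. Let $\mathcal S'\subset\mathcal S$ be the set where, in addition, $\Omega_0$ holds, $|e_B|\le s^4$ and $g_{BP}=\langle Z,\mathbf w\rangle\ge4s$. Define
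$$\Phi(Z)=(1+\rho)Z-4s\mathbf w,\qquad\rho=32s^2b_*/d .$$
For $Z\in\mathcal S'$, $i\in B$, and $y$ equal to $\bar X$ or to a point of $\mathbf Y$ outside $B$, the bounds in $\Omega_0$ give
$$\langle Z,Y_i-y\rangle\ge\frac{d-4sb\sqrt d}{\sqrt b}\ge\frac d{2\sqrt{b_*}},\qquad\langle\mathbf w,Y_i-y\rangle\le4s\sqrt{b_*}.$$
Thus $\langle\Phi(Z)-Z,Y_i-y\rangle\ge0$. By averaging, the translation of $B$ that replaces $Z$ with $\Phi(Z)$ does not decrease the distance from the centroid of any node of $B$ to any outside centroid. Compatibility is preserved, so $\Phi(\mathcal S')\subset\mathcal S$.

On $\mathcal S'$ we have $\|\mathbf w\|^2=1+o(1)$ and $|\|Z\|^2-d|\le s^4\sqrt d$, while $\rho\sqrt d\le m^{-\epsilon}$. The logarithm of the Jacobian of $\Phi$ times the Gaussian density ratio is therefore
$$d\log(1+\rho)-\Big(\rho+\frac{\rho^2}2\Big)\|Z\|^2+4s(1+\rho)\langle Z,\mathbf w\rangle-8s^2\|\mathbf w\|^2\ge(8-o(1))s^2 .$$
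So $\mathbb P(Z\in\mathcal S')\le m^{-15}\mathbb P(Z\in\mathcal S)$.

Sum over the pieces, take expectations, and sum over $B$. The full run has fewer than $2m$ free clusters, so the total is at most $2m^{-12}$. Whp, then, $g_{BP}<4s$ for every regular free cluster $B$ and all its associated pieces. Finally, $\langle\bar B,\bar G\rangle/\sqrt d$ is a weighted average of the numbers $g_{BP}/\sqrt{bp}$ over the pieces of $G$. □

**Proof of Theorem 1.** The assembly of $\mathbf X$ was shown in Section A.1. Apply Lemma 5 with a small $\eta'$ in place of $\eta$, and take a point with the properties in Lemmas 5 and 6. Let $B$ be the largest free cluster that contains it and has $b\le b_*$. Then $\chi_B\ge s/2$, and either $b=1$ or $\chi_B\le3s$. Lemma 6 gives
$$b\le\max\{1,4s\Gamma_m\}=o(b_*).\tag{A.11}$$

Suppose that $B$ is not a tooth. It then merges with a free cluster $G$, and $|G|\ge b_*/2$ by maximality. Lemma 6 applied to $B\cup G$, together with (2), gives $\chi_B+\chi_G\ge\chi_{B\cup G}>0$. Equality in (1) now yields
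$$\frac{2\langle\bar B,\bar G\rangle}{\sqrt d}=\frac{\chi_B}b+\frac{\chi_G}{|G|}\ge\chi_B\Big(\frac1b-\frac1{|G|}\Big)\ge\frac s{4b}.$$
This contradicts Lemma 7, because $b=o(b_*)$. So $B$ is the tooth of our point.

Discard the ranks below $m^{3/4}$, and let $k$ be the rank of the point. Then $b=o(k)$, so Lemma 6 gives
$$b=(1+o(1))\,\Gamma_k\chi_B .$$
If $b\ge2$ then $b\asymp s\Gamma_k$, and if $b=1$ then $\Gamma_k=O(1/s)$. In both cases $\log b=\log(1+\Gamma_k)+O(\log s)$, and hence $u_b\Gamma_k=(1+o(1))R_k$. Lemma 5(i) gives
$$(1-2\eta')R_k\le b\le\max\{1,(2+2\eta')R_k\}.$$
Together with Lemma 5(ii), this proves (5) after decreasing $c$. □

**Proof of Theorem 2.** Under the additional assumption, (A.11) gives $b\le m^{1/8-\epsilon/2}$ for large $m$. The tooth $B$ is therefore perfect by Lemma 5(iii). □

**Proof of Corollary 1.** In both cases $\Gamma_m=O(1/s)$, so Theorems 1 and 2 apply, and $R_k=r(1+k/n)^2+o(1)$ uniformly in $k$. In case (a), $R_k\to r$ uniformly, and (5) determines $j$ once $\eta$ is small. In case (b), the stated limit is the limiting proportion of ranks with $R_k\le2^j$. The ranks for which (5) leaves two choices have proportion $O(\eta)$, and we let $\eta\to0$. □

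## References

[1] P. Borysov, J. Hannig, J.S. Marron, Asymptotics of hierarchical clustering for growing dimension, J. Multivariate Anal. 124 (2014) 465–479.

[2] M. Brennan, G. Bresler, D. Nagaraj, Phase transitions for detecting latent geometry in random graphs, Probab. Theory Related Fields 178 (2020) 1215–1289.

[3] S. Bubeck, J. Ding, R. Eldan, M.Z. Rácz, Testing for high-dimensional geometry in random graphs, Random Structures Algorithms 49 (2016) 503–532.

[4] A. Chakrabarti, O. Regev, An optimal lower bound on the communication complexity of gap-Hamming-distance, SIAM J. Comput. 41 (2012) 1299–1317.

[5] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[6] K. Egashira, K. Yata, M. Aoshima, Asymptotic properties of hierarchical clustering in high-dimensional settings, J. Multivariate Anal. 199 (2024) 105251.

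[7] L.L. Gao, J. Bien, D. Witten, Selective inference for hierarchical clustering, J. Amer. Statist. Assoc. 119 (2024) 332–342.

[8] A. Großwendt, H. Röglin, M. Schmidt, Analysis of Ward's method, 2019, arXiv:1907.05094.

[9] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. Roy. Statist. Soc. Ser. B 67 (2005) 427–444.

[10] P.K. Kimes, Y. Liu, D.N. Hayes, J.S. Marron, Statistical significance for hierarchical clustering, Biometrics 73 (2017) 811–821.

[11] G.N. Lance, W.T. Williams, A general theory of classificatory sorting strategies: 1. Hierarchical systems, Comput. J. 9 (1967) 373–380.

[12] S. Liu, S. Mohanty, T. Schramm, E. Yang, Testing thresholds for high-dimensional sparse random geometric graphs, 2021, arXiv:2111.11316.

[13] G.W. Milligan, An examination of the effect of six types of error perturbation on fifteen clustering algorithms, Psychometrika 45 (1980) 325–342.

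[14] J.H. Ward, Hierarchical grouping to optimize an objective function, J. Amer. Statist. Assoc. 58 (1963) 236–244.

[15] J. Zhao, Y. Hao, C. Rashtchian, Unsupervised embedding of hierarchical structure in Euclidean space, 2020, arXiv:2010.16055.
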